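# Reward-Weighted Diffusion Loss: A Short Proof by Mass Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reward-weighted loss theorem of Diffusion Controller (Yang et al., 2026) says that suitably weighted denoising on pretrained samples targets the optimum of an $f$-divergence-regularized trajectory problem. It also says that, under the Kullback–Leibler (KL) divergence, this target is the output distribution of the optimal stepwise controller. The original proof combines a functional Lagrangian, a score-matching lemma, and the solution of a linearized Bellman equation. We derive both assertions from one elementary observation: an optimal density cannot lie above a candidate weight in one place and below it in another. The proof takes about a page and uses no duality, no differentiation of an integral, and no formula for the value function. It establishes the existence of the baseline without assuming bounded rewards or any growth condition on $f$.

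## 1 Introduction

A convenient way to finetune a diffusion model (Ho et al., 2020) is to keep its denoising loss and weight each pretrained sample according to its reward (Lee et al., 2023; Ma et al., 2025). Theorem 1 of Yang et al. (2026) identifies the weight that corresponds to an $f$-divergence regularizer. In the KL case, it also connects that weight to a linearly-solvable Markov decision process (LS-MDP).

The statement is short, but its proof uses three separate tools. Gateaux derivatives and Karush–Kuhn–Tucker (KKT) conditions give the optimal trajectory distribution. A lemma on the scores of noised marginals compares the losses. An exponential transformation of the optimal Bellman equation identifies the controlled chain. Moreover, the multiplier that becomes the baseline is introduced without an argument for its existence.

### 1.1 Our contribution

We give a self-contained proof of the whole theorem from a single lemma.

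Each number $b$ defines a candidate weight $w_b$. If an optimal density $w$ crossed $w_b$, moving mass from $\{w>w_b\}$ to $\{w<w_b\}$ would improve it. Hence every candidate lies entirely above or entirely below $w$. As $b$ increases, the candidates fall continuously from $\infty$ to $0$, so one of them equals $w$. This gives the form of the weight and the existence of the baseline together.

We apply the lemma **i)** to whole trajectories, where it makes the two losses the same integral, and **ii)** to single transitions, where it makes the optimal KL controls telescope.

### 1.2 Related work

**Divergence-regularized optimization.** The inverse-derivative form of the optimizer is well known. Tang (2024, Proposition 4.1) derives it from KKT conditions, assuming that a normalizing multiplier exists. Ma et al. (2026) use its clipped form for diffusion policies. Csiszár and Matúš (2012) study general integral functionals through convex duality, and Bobrin et al. (2026) obtain finetuning weights under strong duality and attainment.

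The closest result to our lemma is Theorem 1 of Westerhout and Nguyen (2026), which characterizes the optimizer for arbitrary measurable rewards and convex $f$. The conclusion of our lemma is therefore not new. Their proof is in a supplement that we have not consulted. Transferring mass to equalize marginal gains is also classical, as in Gibbs's lemma for resource allocation (Danskin, 1967). Our argument replaces infinitesimal transfers by one finite exchange followed by the connectedness of $\mathbb R$.

**Weighted denoising and KL control.** Reading a weighted denoising loss as importance sampling appears in Zhang et al. (2025, Remark 4.6) and Bobrin et al. (2026). LS-MDPs are due to Todorov (2006). The identity expressing an optimal control as a difference of values is the path consistency of Nachum et al. (2017), adapted to diffusion models by Uehara et al. (2024, Section 6.3). We borrow the importance-sampling and path-consistency ideas, and we prove everything we use.

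**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and abbreviate "almost surely" to a.s. All given functions and kernels are jointly measurable.

## 2 Preliminaries

**Diffusion models.** Given a condition $c\sim p_c$ in $\mathcal C$, the pretrained sampler starts at $x_0=\emptyset$ and draws $x_{t+1}\sim p_{0,t}(\cdot|x_t,c)$ for $t=0,\dots,T-1$. Here $x_1$ is noise and $x_T\in\mathbb R^d$ is the output. Let $P_0(\cdot|c)$ be the law of $x_{1:T}$, and let $p_{0,T}(\cdot|c)$ be the law of $x_T$. The Gaussian form of the kernels will play no role.

For a noise predictor $\epsilon$ and a noise schedule $\overline\alpha_t$, put

$$
\ell_\epsilon(x,c)=\frac12\,\mathbb E_{t,\xi}\left\|\xi-\epsilon\big(\sqrt{\overline\alpha_t}\,x+\sqrt{1-\overline\alpha_t}\,\xi,\,c,\,t\big)\right\|_2^2,
$$

where $t$ is uniform on $[T-1]$ and $\xi\sim\mathcal N(0,I_d)$. The denoising loss for a target distribution $p$ is

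$$
\mathcal L_{\rm org}(\epsilon;p)=\mathbb E_{c\sim p_c}\,\mathbb E_{x_T\sim p(\cdot|c)}\big[\ell_\epsilon(x_T,c)\big].\tag{1}
$$

**$f$-divergences.** For $P\ll Q$, let $D_f(P\|Q)=\mathbb E_Q[f(dP/dQ)]$, where $f$ is convex, $f(1)=0$, and $f(0)=f(0^+)$ may be infinite. The choice $f(s)=s\log s$ gives $D_{\rm KL}$.

The theorem refers to $(f')^{-1}$, so $f$ is understood to be differentiable and strictly convex on $(0,\infty)$. Then $f'$ is a continuous increasing bijection onto an open interval $I$. We write the clipped inverse $\max\{0,(f')^{-1}\}$ as

$$
g(y)=\begin{cases}0,&y\le\inf I,\\ (f')^{-1}(y),&y\in I,\\ \infty,&y\ge\sup I.\end{cases}\tag{2}
$$

The last case is a convenience, and it will have probability zero at the optimum. We need two immediate properties.

- **(G1)** The map $g:\mathbb R\to[0,\infty]$ is continuous, with limit $0$ at $-\infty$ and limit $\infty$ at $+\infty$.
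- **(G2)** The quantity $ys-f(s)$ strictly increases as $s\in[0,\infty)$ moves toward $g(y)$. Indeed, its derivative $y-f'(s)$ has the sign of $g(y)-s$.

## 3 Reward-Weighted Loss through Mass Exchange

### 3.1 Framework

Fix a real-valued terminal reward $r(x_T,c)$ and $\tau>0$. Yang et al. (2026) consider two optimization problems.

**Stepwise control.** A real-valued control $u=\{u_t\}_{t=0}^{T-1}$ defines the kernels

$$
\mathbb P_{u,t}(dx_{t+1}|x_t,c)=e^{u_t(x_{t+1},x_t,c)}\,p_{0,t}(dx_{t+1}|x_t,c),\tag{3}
$$

each of which must have mass one. Its values are $V_{u,T}=r$ and

$$
V_{u,t}(x_t,c)=\mathbb E_{\mathbb P_{u,t}(\cdot|x_t,c)}\big[V_{u,t+1}(x_{t+1},c)\big]-\tau D_f\big(\mathbb P_{u,t}(\cdot|x_t,c)\,\|\,p_{0,t}(\cdot|x_t,c)\big).\tag{4}
$$

The optimal control $u^\star$ maximizes (4) over $u_t$ at each time and state. The law of $x_T$ under $u^\star$ is denoted by $p_{u^\star}(\cdot|c)$.

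**Trajectory optimization.** The distribution $\widetilde P^\star(\cdot|c)$ solves

$$
\max_{P\ll P_0(\cdot|c)}\ \mathbb E_P[r(x_T,c)]-\tau D_f\big(P\,\|\,P_0(\cdot|c)\big),\tag{5}
$$

and $\widetilde p^\star(\cdot|c)$ is its $x_T$-marginal.

As in the original statement, the optimizers are taken as given. Each maximization is over the choices for which both terms of the objective are finite.

### 3.2 The reward-weighted loss

**Theorem 1** (reward-weighted loss; Yang et al., 2026). *There is a baseline $b_{f,\tau}:\mathcal C\to\mathbb R$ such that the loss*

$$
\mathcal L_f(\epsilon)=\mathbb E_{c\sim p_c}\,\mathbb E_{x_T\sim p_{0,T}(\cdot|c)}\big[w_f\,\ell_\epsilon(x_T,c)\big],
\qquad
w_f=g\!\left(\frac{r(x_T,c)-b_{f,\tau}(c)}{\tau}\right),\tag{6}
$$

*equals $\mathcal L_{\rm org}(\epsilon;\widetilde p^\star)$ for every $\epsilon$. In particular, the two losses have the same minimum value and the same minimizers over any class of predictors. If $D_f=D_{\rm KL}$, then also $\widetilde p^\star=p_{u^\star}$.*

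Appendix B contains the complete proof.

For the $\alpha$-divergence, $f'(s)=(s^{\alpha-1}-1)/(\alpha-1)$, and (6) gives the polynomial weight

$$
w_f=\Big[1+\frac{\alpha-1}{\tau}\big(r(x_T,c)-b_{f,\tau}(c)\big)\Big]_+^{1/(\alpha-1)}.
$$

For KL, $g(y)=e^{y-1}$, so $w_f$ is $e^{r/\tau}$ times a positive function of $c$. Dropping that factor does not change the minimizers of the loss conditional on $c$.

**Relationship to existing proofs.** The table shows what replaces each part of the original argument.

| Task | Yang et al. (2026, Appendix B) | This paper |
|---|---|---|
| Find the optimal density | Lagrangian, Gateaux derivative and KKT conditions, with the multiplier presumed to exist | Lemma 1, which also produces the multiplier |
| Compare the losses | Noised marginals, their scores, and a reweighted score-matching lemma | The definition of a density |
| Identify the KL controller | Gibbs formula, log-sum-exp Bellman equation, its linearization, and a telescoping product | Lemma 1 again, and a telescoping sum |

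One could instead try to choose $b$ by the intermediate value theorem so that the weight has mean one, and then verify optimality by convexity. That route needs extra hypotheses, such as those of Westerhout and Nguyen (2026, Proposition 3), because the mean can jump past one (Appendix A). Our argument uses only pointwise continuity in $b$ and never integrates a candidate weight. It therefore treats unbounded rewards, weights that vanish, and slowly growing $f$ without separate cases.

## 4 Conclusion

Both assertions of the reward-weighted loss theorem follow from the fact that an optimal density cannot cross a candidate weight. The argument uses only the Markov structure of the sampler and the nonnegativity of the per-sample loss. It applies unchanged to discrete diffusion models and to flow-matching losses.

## Appendix A. Additional Details on the Baseline

The proof in Appendix B does not depend on these remarks.

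**Normalization alone does not supply a baseline.** Let $m(b,c)=\mathbb E_{p_{0,T}(\cdot|c)}[g((r-b)/\tau)]$. Take $f(s)=-\log s$ and $\tau=1/4$, and let $r$ be distributed as $-\sqrt U$ with $U$ uniform on $(0,1)$. Then $m(b,c)=\infty$ for $b<0$, while

$$
m(b,c)=\mathbb E\Big[\frac{1}{4(b+\sqrt U)}\Big]\le\frac12\qquad\text{for }b\ge0.
$$

No baseline exists, even though the reward is bounded. By Lemma 1, problem (5) has no solution here. This is an instance of the non-attainment studied by Westerhout and Nguyen (2026). It shows that a proof of the full theorem must use the given optimizer to produce the baseline.

**Uniqueness and measurability.** The weight $w_f$ has mean one, so it lies in $(0,\infty)$ with positive probability. Since $g$ is nondecreasing, and strictly increasing on $I$, we have $b_{f,\tau}(c)\le b$ exactly when $m(b,c)\le1$. Hence the baseline is unique and is a measurable function of $c$.

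## Appendix B. Missing Proofs

### B.1 Proof of Theorem 1

We fix $c$ and omit it where possible.

**Step 1: the two losses are the same integral.** We use the following lemma, proved in Appendix B.2.

**Lemma 1.** *Let $\mathbb E$ denote expectation under a probability measure $\mu$, and let $R$ be a real-valued measurable function. Call $v\ge0$ feasible if $\mathbb E[v]=1$ and both $Rv$ and $f(v)$ are integrable. For such $v$, set*

$$
J(v)=\mathbb E[Rv]-\tau\,\mathbb E[f(v)].
$$

*Suppose that $w$ is feasible and that $J(w)\ge J(v)$ for every feasible $v\ge w/2$. Then $w=g((R-b)/\tau)$ a.s. for some $b\in\mathbb R$.*

Problem (5) is the maximization of $J$ with $\mu=P_0$ and $R=r(x_T)$. The lemma therefore gives a number $b=b_{f,\tau}(c)$ such that

$$
\frac{d\widetilde P^\star}{dP_0}=g\!\left(\frac{r(x_T)-b}{\tau}\right)=w_f.\tag{7}
$$

Both $w_f$ and $\ell_\epsilon\ge0$ depend on the trajectory only through $x_T$, so

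$$
\mathbb E_{\widetilde p^\star}[\ell_\epsilon]=\mathbb E_{P_0}[w_f\,\ell_\epsilon]=\mathbb E_{p_{0,T}}[w_f\,\ell_\epsilon].
$$

Averaging over $c$ gives $\mathcal L_{\rm org}(\epsilon;\widetilde p^\star)=\mathcal L_f(\epsilon)$.

**Step 2: under KL, the optimal controls telescope.** Write $V_t=V_{u^\star,t}$, and fix $t$ and $x_t$. Take $\mu=p_{0,t}(\cdot|x_t)$ and $R=V_{t+1}$, which does not depend on $u_t$. By (3) and (4), $w=e^{u_t^\star(\cdot,x_t)}$ maximizes $J$ over all positive feasible densities. These include every feasible $v\ge w/2$, so Lemma 1 applies.

Since $g(y)=e^{y-1}$, the lemma says that $V_{t+1}-\tau u_t^\star$ is a.s. constant in $x_{t+1}$. The KL term in (4) is the mean of $u_t^\star$ under $\mathbb P_{u^\star,t}$, so (4) reads

$$
V_t(x_t)=\mathbb E_{\mathbb P_{u^\star,t}(\cdot|x_t)}\big[V_{t+1}-\tau u_t^\star\big].
$$

The constant is therefore $V_t(x_t)$. In other words,

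$$
\tau u_t^\star(x_{t+1},x_t)=V_{t+1}(x_{t+1})-V_t(x_t)\qquad P_0\text{-a.s.}
$$

By (3), the controlled trajectory has density

$$
\exp\Big(\sum_{t=0}^{T-1}u_t^\star\Big)=\exp\!\left(\frac{r(x_T)-V_0(\emptyset)}{\tau}\right)
$$

with respect to $P_0$. This density and (7) are both proportional to $e^{r(x_T)/\tau}$, and both have mean one. They are equal, and hence $p_{u^\star}=\widetilde p^\star$. ∎

### B.2 Proof of Lemma 1

Write $w_b=g((R-b)/\tau)$.

**Step 1: $w$ crosses no $w_b$.** Fix $b$. Define a capped deficit $A$, an excess $B$, and the result $v$ of exchanging mass between them:

$$
A=\min\Big\{(w_b-w)_+,\ \frac1{2+|R|}\Big\},\qquad B=(w-w_b)_+,\qquad v=w+\mathbb E[B]\,A-\mathbb E[A]\,B.
$$

Clearly $\mathbb E[v]=1$. Since $\mathbb E[A]\le1/2$ and $\mathbb E[B]\le1$, the function $v$ lies pointwise between $w$ and $w_b$, and $w/2\le v\le w+A$. By (G2) with $y=(R-b)/\tau$, a.s.,

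$$
\tau f(v)-\tau f(w)\le(R-b)(v-w),\qquad\text{strictly where }v\ne w.\tag{8}
$$

The density $v$ is feasible. Indeed, $|R|v\le|R|w+1$, and $f(v)$ lies between $f'(1)(v-1)$ and the integrable upper bound given by (8).

Taking expectations in (8) gives $J(v)>J(w)$ unless $v=w$ a.s. Optimality thus forces

$$
0=\mathbb E|v-w|=2\,\mathbb E[A]\,\mathbb E[B].
$$

Hence $w\ge w_b$ a.s. or $w\le w_b$ a.s.

**Step 2: some $w_b$ equals $w$.** By Step 1, the sets

$$
\{b:\ w\ge w_b\text{ a.s.}\}\qquad\text{and}\qquad\{b:\ w\le w_b\text{ a.s.}\}
$$

cover $\mathbb R$. Both are closed by (G1), because a.s. inequalities survive limits of sequences. Neither is all of $\mathbb R$: otherwise, letting $b\to-\infty$ in the first or $b\to+\infty$ in the second would give $w=\infty$ or $w=0$ a.s., contrary to $\mathbb E[w]=1$.

Since $\mathbb R$ is connected, the two sets share a point $b$. For that $b$, we have $w=w_b$ a.s. ∎
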